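# Lower Bounds on the Monte Carlo Error of Neural Generative Distributional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural generative distributional regression fits a ReLU generator $g(X,U)$ by minimizing an energy loss simulated with $m$ noise draws per observation. The oracle inequality of Chai, Fan and Gu (2026) adds a Monte Carlo term $\sqrt{\delta_{\mathtt s}/m}$ to the usual stochastic error $\delta_{\mathtt s}$. We show that the empirical minimizer really incurs this term. For scalar uniform noise and sufficiently deep networks with polynomial width and weight bound, its worst-case risk over well-specified location models has exact order $\delta_{\mathtt s}+\sqrt{\delta_{\mathtt s}/m}$, even for the conditional mean. Under a uniform design, this holds for all architectures in a dyadic range except a fraction that vanishes as the depth and sample size grow. If the design may depend on the architecture, it holds for every such network that is at least as deep as it is wide. For a hierarchical composition class of each smoothness $\gamma\le1$, and most polynomially deep and wide networks of the prescribed size, the exponent in the sufficient budget $m\gtrsim n^{2\gamma/(2\gamma+1)}$ cannot be lowered. Stratifying the noise leaves these bounds unchanged, and a randomly shifted grid counts as a single draw.

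## 1 Introduction

Many statistical models are easier to simulate than to evaluate, and are therefore fitted with a simulated loss. In regular parametric problems this costs little: $m$ draws per observation inflate the variance of the method of moments by the factor $1+1/m$ (McFadden, 1989; Pakes and Pollard, 1989).

Conditional generators trained with the energy loss (Shen and Meinshausen, 2025) are a nonparametric instance of this idea. Chai, Fan and Gu (2026), henceforth CFG, study the minimizer $\hat g$ of this loss over ReLU networks of depth $L$ and width $N$, using $m_1$ batches of $m_2$ draws per observation. Their Theorem 4.1 bounds the error of the induced conditional CDF by

$$\|F_{\hat g}-F^\star\|_2^2\lesssim\delta_{\mathtt a}+\delta_{\mathtt s}+\sqrt{\frac{\delta_{\mathtt s}}{m_1m_2}}+\delta_{\mathtt{opt}},\qquad \delta_{\mathtt s}\asymp\frac{(NL)^2\log n}{n},\tag{1.1}$$

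where $\delta_{\mathtt a}$ and $\delta_{\mathtt{opt}}$ are the approximation and optimization errors. Because of the third term, their Corollary 4.2 uses $m_1m_2\gtrsim n^{2\gamma/(2\gamma+1)}$ draws per observation to reach the rate $n^{-2\gamma/(2\gamma+1)}$, up to logarithms.

The parametric theory suggests that the third term might be an artifact, and that $\delta_{\mathtt s}/(m_1m_2)$ should replace it. A minimax lower bound cannot decide this, because another estimator need not simulate at all. One has to analyze the global minimizer of a nonconvex loss over all networks of a given architecture.

In this paper we show that the term is not an artifact. Many generators induce the same conditional law, and a network can lower its training loss by choosing among them to fit the simulation noise. Doing so uses capacity, and the minimizer gives up part of the signal to obtain it. Our findings concern scalar uniform noise and sufficiently deep networks with polynomial width and weight bound (Condition 2.1).

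- For most architectures, the worst-case risk over well-specified location models with uniform design has exact order $\delta_{\mathtt s}+\sqrt{\delta_{\mathtt s}/(m_1m_2)}$. No logarithmic factor is lost, and the lower bound already holds for the conditional mean (Theorem 4.1).
- When $L\ge N$ and there are at least two covariates, no architecture is exceptional, provided the design may depend on it (Theorem 4.2).
- For a composition class of each smoothness $\gamma\le1$, and most polynomially deep and wide networks of the size that CFG prescribe, any polynomially smaller budget gives a polynomially slower rate (Theorem 4.3).
- The same statements hold for stratified noise. For randomly shifted grids they hold with $m_1m_2$ replaced by $m_2$, so polynomially refining the grid gains nothing.

### 1.1 Related Works

**Rates for energy-based generators.** CFG is the closest work, and we use its estimator and covering bound. Huang, Xu and Zhu (2026) and Chen, Guo and Shen (2026) give upper bounds for multivariate responses. Tan, Li and Xue (2026) sharpen them by localization, with rates that improve with the simulation budget. Minimax lower bounds for this loss appear in Pic et al. (2023) and Kunkel, Trabs and Gneiting (2026), and do not involve the budget. We know of no published lower bound on the Monte Carlo error of the network minimizer.

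**Quasi-Monte Carlo.** Niu, Meier and Briol (2023) show that low-discrepancy noise helps discrepancy-based inference with smooth generators. CFG mention grids as an unexplored option. Our results show that the benefit can disappear over a full ReLU class.

**Suboptimality of empirical minimizers.** Lower bounds specific to empirical minimization include Birgé and Massart (1993) and Kur and Rakhlin (2021). Our proof compares the optimal values of two systems of slightly different sizes, a device familiar from the cavity method (Aizenman, Sims and Starr, 2003). It also uses two standard network constructions: sawtooth functions (Telgarsky, 2016) and bit extraction (Bartlett et al., 2019).

### 1.2 Organization and Notations

Section 2 defines the estimator, Section 3 describes the method of proof, and Section 4 states the results. The appendices contain the proofs.

**Notation.** Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $p$, on $\kappa$ in Condition 2.1, and on any fixed exponents. We write $[k]=\{1,\dots,k\}$, $\sigma(z)=z_+=\max(z,0)$, and

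$$\Delta(z)=4\,\mathrm{dist}(z,\mathbb Z)-1 .$$

This triangle wave is even and satisfies $\Delta(z+1/2)=-\Delta(z)$. If $V$ is uniform modulo one, then $\Delta(V)\sim\mathcal U[-1,1]$.

## 2 Setup

### 2.1 The Estimator

The data $(X_i,Y_i)\in[0,1]^p\times[-2,2]$, $i\in[n]$, are i.i.d. with conditional CDF $F^\star$. For $U\sim\mathcal U[-1,1]$, put

$$F_g(x,y)=\mathbb P(g(x,U)\le y),\qquad \|F-F'\|_2^2=\mathbb E_X\int(F-F')^2(X,y)\,dy .$$

For functions of $x$ alone, $\|\cdot\|_2$ is the $L_2$ norm under the law of $X$.

Let $\mathcal G(L,N)$ consist of the fully connected ReLU networks on $[0,1]^p\times[-1,1]$ with $L$ hidden layers of width $N$, real weights and biases in $[-B,B]$, and output truncated to $[-2,2]$. This is the class $\mathcal H_{\mathtt{nn}}(p+1,L,N,1,2,B)$ of CFG. For $B\ge1$ it increases with $L$ and $N$.

Given $m_1\ge1$ and $m_2\ge2$, the loss is $\mathsf R(g)=n^{-1}\sum_i\ell_i(g)$, where

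$$\ell_i(g)=\frac1{m_1}\sum_{b=1}^{m_1}\Big\{\frac2{m_2}\sum_{k=1}^{m_2}|Y_i-g(X_i,U_{b,i,k})|-\frac1{m_2(m_2-1)}\sum_{k\ne k'}|g(X_i,U_{b,i,k})-g(X_i,U_{b,i,k'})|\Big\}.$$

A *$\delta_{\mathtt{opt}}$-minimizer* is any measurable, possibly randomized, $\hat g\in\mathcal G(L,N)$ with $\mathsf R(\hat g)\le\inf_{\mathcal G(L,N)}\mathsf R+\delta_{\mathtt{opt}}$. Its conditional mean is $\hat f(x)=\mathbb E_U\hat g(x,U)$.

### 2.2 Simulation Schemes

The noise is independent of the data. We allow three schemes, each with an effective number of draws $m_\star$.

1. **Independent.** The $U_{b,i,k}$ are i.i.d. $\mathcal U[-1,1]$, as in CFG. Here $m_\star=m_1m_2$.
2. **Stratified.** $U_{b,i,k}=-1+2(\Pi_{i,k}(b)-V_{b,i,k})/m_1$, with independent uniform permutations $\Pi_{i,k}$ of $[m_1]$ and independent $V_{b,i,k}\sim\mathcal U[0,1]$. Here $m_\star=m_1m_2$.
3. **Shifted grid.** This is the stratified scheme with a shift $V_{b,i,k}=V_{i,k}$ common to all $b$. Here $m_\star=m_2$.

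In each scheme, the $m_2$ draws with a given $(b,i)$ are i.i.d. uniform. The energy identity (Székely and Rizzo, 2013) therefore gives

$$\mathbb E[\ell_i(g)\mid X_i,Y_i]=2\int\big(F_g(X_i,y)-\mathbb 1\{Y_i\le y\}\big)^2dy.\tag{2.1}$$

Define $\ell_i^\star$ as the right side with $F^\star$ in place of $F_g$, and let $\mathsf R^\star=n^{-1}\sum_i\ell_i^\star$. Then

$$\mathbb E[\mathsf R(g)-\mathsf R^\star]=2\|F_g-F^\star\|_2^2.\tag{2.2}$$

### 2.3 Range of Architectures

For integers $L_0,N_0$, define the window $\mathcal W=\{L_0,\dots,2L_0-1\}\times\{N_0,\dots,2N_0-1\}$ and the errors

$$\delta_{\mathtt s}=\frac{(N_0L_0)^2\log n}{n},\qquad\delta_{\mathtt{mc}}=\sqrt{\frac{\delta_{\mathtt s}}{m_\star}} .$$

**Condition 2.1 (Regularity).** For a fixed $\kappa\ge1$, we have $n\le B\le n^\kappa$, $m_1\le n^\kappa$, $N_0\ge n^{1/\kappa}$ and $\delta_{\mathtt s}\le1$. Both $n$ and $L_0$ exceed a sufficiently large constant.

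This condition is in force throughout.

## 3 Method

A *null sample* consists of $X_i\sim\mathcal U[0,1]^p$, independent responses $Y_i\sim\mathcal U[-1,1]$, and the simulation noise. Let $\mathsf R^0$ be its loss. A fixed generator with the correct law has expected loss $2/3$, so

$$\Psi(L,N)=\frac23-\mathbb E\inf_{g\in\mathcal G(L,N)}\mathsf R^0(g)$$

measures how much an architecture overfits. It is nonnegative and nondecreasing in each argument.

We ask whether a network can overfit almost optimally while also storing $K$ prescribed bits. Fix $t\in[p]$ and an integer $r\ge1$, and let $K=r^t$. Divide $[0,1]^t$ into $K$ equal cubes. The *cell* $C_j\subset[0,1]^p$ consists of the points whose first $t$ coordinates lie in the concentric subcube, of half the side length, of the $j$th cube. It has volume $2^{-t}/K$. The ratio $\zeta=K/(n\delta_{\mathtt s})$ compares $K$ with the capacity of the network.

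The bits are read through two fixed maps. The input map is $\iota(x)=(\pi x_1,x_2,\dots,x_p)$ for some $\pi\in(0,1]$. The output map is either $\phi(y)=y/2$ or $\phi(y)=\Delta(y/h-1/4)$ for some $h\in[1/n,1]$. Let $c_1$ be the small constant of Proposition A.3.

**Definition 3.1 (Spare Architecture).** The pair $(L,N)$ is *spare* if, for every $\theta\in\{\pm1\}^K$, some possibly randomized rule maps a null sample to $g_\theta\in\mathcal G(L,N)$ such that

$$\mathbb E\,\mathsf R^0(g_\theta)\le\frac23-\Psi(L,N)+c_1\zeta\delta_{\mathtt{mc}},\tag{3.1}$$

$$\mathbb E\sum_{j=1}^K\int_{C_j}\Big(\mathbb E_U\,\phi\big(g_\theta(\iota(x),U)\big)-\frac{\theta_j}4\Big)^2dx\le c_1.\tag{3.2}$$

If the empirical minimizer is accurate, its architecture is spare: we encode $\theta$ in the responses and run the minimizer.

On the other hand, few architectures can be spare. We choose $\theta$ to describe the simulation noise on a small part of the sample. A slightly larger network can then read $\theta$ back and overfit more, so $\Psi$ rises quickly at every spare architecture. Since $\Psi$ is monotone and bounded, it cannot rise quickly often. The argument needs no description of the minimizer.

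## 4 Theoretical Analysis

### 4.1 Main Non-Asymptotic Result

Consider the location model

$$Y=f(X)+\varepsilon,\qquad\varepsilon\sim\mathcal U[-1,1]\text{ independent of }X.\tag{4.1}$$

Let $\mathcal L$ be the set of $f$ with $|f|\le1$ for which $(x,u)\mapsto f(x)+u$ belongs to $\mathcal G(L_0,N_0)$. These models have $\delta_{\mathtt a}=0$ throughout $\mathcal W$.

**Theorem 4.1.** *Assume Condition 2.1, model (4.1) with $X\sim\mathcal U[0,1]^p$, and $\delta_{\mathtt{opt}}\le c(\delta_{\mathtt s}+\delta_{\mathtt{mc}})$. For all $(L,N)\in\mathcal W$ except a fraction at most $C(L_0^{-1}+N_0^{-1/2})$, every $\delta_{\mathtt{opt}}$-minimizer satisfies*

$$\sup_{f\in\mathcal L}\mathbb E\|\hat f-f\|_2^2\ \asymp\ \sup_{f\in\mathcal L}\mathbb E\|F_{\hat g}-F^\star\|_2^2\ \asymp\ \delta_{\mathtt s}+\sqrt{\frac{\delta_{\mathtt s}}{m_\star}} .$$

*The upper bounds, and the lower bound of order $\delta_{\mathtt s}$, hold for every $(L,N)\in\mathcal W$.*

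**Remark 1.** CFG observe that $m_1m_2\gtrsim1/\delta_{\mathtt s}$ suffices for a risk of order $\delta_{\mathtt s}$. For the architectures covered by Theorem 4.1, it is also necessary. With two draws, the conditional mean has worst-case risk of order $\sqrt{\delta_{\mathtt s}}$. Least squares over the same networks has risk $O(\delta_{\mathtt s})$ by the standard oracle inequality (Györfi et al., 2002, Chapter 11).

**Remark 2.** For these architectures a grid can be much worse than independent noise. With $m_2=2$ and $m_1\ge1/\delta_{\mathtt s}$, independent noise gives order $\delta_{\mathtt s}$, while the shifted grid gives order $\sqrt{\delta_{\mathtt s}}$. A network that is periodic with the grid spacing sees the whole grid as one draw.

### 4.2 A Bound for Every Architecture

The counting argument does not identify the exceptional architectures. A different example applies to all of them. It exploits the weight bound and uses a covariate with a very small range.

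**Theorem 4.2.** *Assume Condition 2.1 with $(L_0,N_0)=(L,N)$, and let $p\ge2$ and $\delta_{\mathtt s}+\delta_{\mathtt{opt}}\le c\,\delta_{\mathtt{mc}}$. There is a model (4.1) with $f$ linear, $X$ uniform on a box, and $\delta_{\mathtt a}=0$, under which every $\delta_{\mathtt{opt}}$-minimizer satisfies, with probability at least $c$,*

$$4\|F_{\hat g}-F^\star\|_2^2\ \ge\ \|\hat f-f\|_2^2\ \ge\ c\,\min\{1,L/N\}^2\,\delta_{\mathtt{mc}} .$$

Combined with Proposition A.1 and the last sentence of Theorem 4.1, this settles the case $L\ge N$, $p\ge2$ without exceptions. The worst-case risk over well-specified location models with arbitrary design then has exact order $\delta_{\mathtt s}+\delta_{\mathtt{mc}}$.

### 4.3 The Simulation Budget under Low-dimensional Structures

The preceding targets have steep regression functions. We now turn to the setting of Corollary 4.2 in CFG.

Their hierarchical composition model $\mathcal H(d,l,\mathcal P)$ is built from the coordinate functions in $l$ rounds. Each round applies a $\beta$-Hölder function of $t$ variables, with $(\beta,t)\in\mathcal P$, to functions from the previous round. Its smoothness is $\min_{\mathcal P}\beta/t$.

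Fix $1\le\beta\le t\le p$ and take $\mathcal P=\{(\beta,t),(1,1),(2,2)\}$, with a sufficiently large fixed Hölder constant. The smoothness is $\gamma=\beta/t\le1$. Let $\mathcal M$ contain the laws for which $X\sim\mathcal U[0,1]^p$, $|Y|\le2$, the conditional quantile function lies in $\mathcal H(p+1,4,\mathcal P)$, and the conditional density lies in $[1/3,1]$ on its support. These laws satisfy the distributional conditions of CFG.

**Theorem 4.3.** *Let $n\to\infty$ under Condition 2.1, with*

$$N_0L_0=n^{\frac1{4\gamma+2}+o(1)},\qquad\min(N_0,L_0)\ge n^\nu,\qquad m_\star\le n^\rho,\qquad\delta_{\mathtt{opt}}\le n^{-\frac{2\gamma}{2\gamma+1}},$$

*where $\nu>0$ and $0<\rho<2\gamma/(2\gamma+1)$. Fix*

$$0<\eta<\min\Big\{\frac{\gamma}{2\gamma+1}\Big(\frac{2\gamma}{2\gamma+1}-\rho\Big),\ 2\gamma\nu\Big\}.$$

*For all $(L,N)\in\mathcal W$ except a fraction $o(1)$, every $\delta_{\mathtt{opt}}$-minimizer satisfies*

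$$\sup_{\mathcal M}\mathbb E\|F_{\hat g}-F^\star\|_2^2\ \ge\ c\,n^{-\frac{2\gamma}{2\gamma+1}+\eta}.$$

Thus the exponent of the budget in Corollary 4.2 of CFG cannot be lowered for any $\gamma\le1$. For example, take $\gamma=1/2$, $N_0=L_0=\lceil n^{1/8}\rceil$ and two draws per observation. For each $\epsilon>0$, most architectures then have worst-case risk at least $n^{-3/8-\epsilon}$, whereas the target rate is $n^{-1/2}$.

**Remark 3.** Theorem 4.3 identifies the necessary budget exponent, but we do not claim that its bound on $\eta$ is optimal. It leaves open the case $\gamma>1$ and networks of other sizes. All three theorems concern near-minimizers of the loss with a fixed noise sample, which is the estimator analyzed by CFG. They do not constrain a stochastic gradient method that stops far from this minimum.

## References

- Aizenman, M., Sims, R. and Starr, S. L. (2003). Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Phys. Rev. B* 68.
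- Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.
- Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97.
- Chai, J., Fan, J. and Gu, Y. (2026). Neural generative distributional regression. arXiv:2605.02062.
- Chen, J., Guo, Z. and Shen, X. (2026). Error analysis of neural-network-based engression. arXiv:2607.27723.
- Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
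- Huang, J., Xu, G. and Zhu, J. (2026). Theoretical analysis of engression and reverse Markov engression. arXiv:2606.01002.
- Kunkel, L., Trabs, M. and Gneiting, T. (2026). Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385.
- Kur, G. and Rakhlin, A. (2021). On the minimal error of empirical risk minimization. *COLT*.
- McFadden, D. (1989). A method of simulated moments for estimation of discrete response models without numerical integration. *Econometrica* 57.
- Niu, Z., Meier, J. and Briol, F.-X. (2023). Discrepancy-based inference for intractable generative models using quasi-Monte Carlo. *Electron. J. Stat.* 17.
- Owen, A. B. (1997). Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.* 34.
- Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* 57.
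- Pic, R., Dombry, C., Naveau, P. and Taillardat, M. (2023). Distributional regression and its evaluation with the CRPS: Bounds and convergence of the minimax risk. *Int. J. Forecast.* 39.
- Shen, X. and Meinshausen, N. (2025). Engression: extrapolation through the lens of distributional regression. *JRSS B* 87.
- Székely, G. J. and Rizzo, M. L. (2013). Energy statistics: A class of statistics based on distances. *J. Statist. Plann. Inference* 143.
- Tan, W., Li, B. and Xue, L. (2026). Belted engression: Sufficient dimension reduction for generative distributional regression. arXiv:2609.23789.
- Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*.

# Appendices

## A Proof of Theorem 4.1

The proof rests on three propositions. The first extends the upper bound of CFG to all three schemes. The second collects the network constructions. The third is the main step.

**Proposition A.1.** *Let $L\le3L_0$ and $N\le3N_0$. For any law of the data, the variable*

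$$G=\sup_{g\in\mathcal G(L,N)}\big\{\|F_g-F^\star\|_2^2+\mathsf R^\star-\mathsf R(g)\big\}$$

*satisfies $(\mathbb EG_+^2)^{1/2}\lesssim\delta_{\mathtt s}+\delta_{\mathtt{mc}}$. If $\mathsf R$ is replaced by its conditional expectation $\bar{\mathsf R}$ given the data, the bound holds without $\delta_{\mathtt{mc}}$.*

**Proposition A.2.** *The following networks exist with weights bounded by $n$.*

*(a) Let $2\le a\le N_0$ be an integer and $|q|,|q'|\le4n^\kappa$. The map $z\mapsto\Delta(qz+q')$ on $[-2,2]$ is computed with width $Ca$ and depth $C\log n/\log a$.*

*(b) Let $\chi$ be the trapezoid that equals $1$ on $[1/4,3/4]$ and has support $[1/8,7/8]$. There is an integer $K\in[cn\delta_{\mathtt s},n\delta_{\mathtt s}]$ such that, for all $\theta\in\{\pm1\}^K$ and $\pi\in[1/n,1]$,*

$$f_{\theta,\pi}(x)=\frac12\sum_{j=1}^K\theta_j\,\chi(Kx_1/\pi-j+1)$$

*is computed with width at most $N_0/2$ and depth at most $L_0/2$. In particular, $f_{\theta,\pi}\in\mathcal L$.*

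**Proposition A.3.** *There is a constant $c_1\in(0,1)$ with the following property. If $\zeta\le1$ and $\delta_{\mathtt s}\le c_1\zeta\delta_{\mathtt{mc}}$, then the fraction of spare architectures in $\mathcal W$ is at most $C\omega/\zeta$, where*

$$\omega=\min_{a\in\{2,\dots,N_0\}}\Big\{\frac a{N_0}+\frac{\log n}{L_0\log a}\Big\}.$$

We first deduce the theorem.

**Upper bound.** Both conditional laws are supported in $[-2,2]$, so Cauchy–Schwarz gives $\|\hat f-f\|_2^2\le4\|F_{\hat g}-F^\star\|_2^2$. With $g^\star(x,u)=f(x)+u$,

$$\|F_{\hat g}-F^\star\|_2^2\le G+\mathsf R(g^\star)-\mathsf R^\star+\delta_{\mathtt{opt}} .$$

Take expectations and apply (2.2) and Proposition A.1.

**The term $\delta_{\mathtt s}$.** Use Proposition A.2(b) with $\pi=K/n$ and uniformly random $\theta$. The interval $[(j-1)/n,j/n]$ contains no observed first coordinate with probability $(1-1/n)^n\ge1/4$. On that event $\theta_j$ is independent of the sample. The expected squared error is then at least $1/4$ on the middle half of the interval. Hence any estimator of $f$ has average risk at least $K/(32n)\gtrsim\delta_{\mathtt s}$.

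**The term $\delta_{\mathtt{mc}}$.** In Definition 3.1, take $t=1$, $r=K$, $\phi(y)=y/2$ and $\pi=c_1\zeta\delta_{\mathtt{mc}}/4$. Here $\zeta\asymp1$. We may assume $\delta_{\mathtt s}\le c_1\zeta\delta_{\mathtt{mc}}$, since otherwise the previous bound suffices. Then $\pi\in[1/n,1]$ and $\delta_{\mathtt{opt}}\le2\pi$.

Given a null sample, add $f_{\theta,\pi}(X_i)$ to each response, and let $g_\theta$ be the estimator computed from the result. Uniformly in $g$, this changes the loss by at most $2n^{-1}\sum_i|f_{\theta,\pi}(X_i)|$, which has mean at most $\pi$. Therefore

$$\mathbb E\,\mathsf R^0(g_\theta)\le\mathbb E\inf\mathsf R^0+2\pi+\delta_{\mathtt{opt}},$$

and (3.1) holds.

Since $f_{\theta,\pi}\circ\iota=\theta_j/2$ on $C_j$, the left side of (3.2) is at most $\mathbb E\|\hat f-f_{\theta,\pi}\|_2^2/(4\pi)$. If $(L,N)$ is not spare, some $\theta$ thus has risk greater than $4\pi c_1\gtrsim\delta_{\mathtt{mc}}$. Proposition A.3 with $a=\lceil\sqrt{N_0}\rceil$ bounds the fraction of spare architectures by $C(L_0^{-1}+N_0^{-1/2})$. ∎

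### A.1 Proof of Proposition A.1

The covering lemma in Appendix A.1 of CFG bounds the sup-norm entropy of $\mathcal G(L,N)$ at scale $\delta$ by $CN^2L^2\log((BN+2)L/\delta)$. So there is a $1/n$-net $\mathcal N$ with $\log|\mathcal N|\le Cn\delta_{\mathtt s}$. The loss is $4$-Lipschitz in the sup norm, and by (2.2) the map $g\mapsto\|F_g-F^\star\|_2^2$ is $2$-Lipschitz. Restricting the supremum to $\mathcal N$ therefore costs $O(1/n)$.

Suppose a function $\psi$ of $m_2$ i.i.d. uniform draws has variance at most $v/m_2$. Then, in each scheme,

$$\mathrm{Var}\Big(\frac1{m_1}\sum_b\psi(U_{b,i,1},\dots,U_{b,i,m_2})\Big)\le\frac{2v}{m_\star}.\tag{A.1}$$

This is immediate for independent noise and follows from Jensen's inequality for the grid. Stratified noise is a Latin hypercube sample. Its mean has variance at most $\mathrm{Var}(\psi)/(m_1-1)$ when $m_1\ge2$ (Owen, 1997).

Fix $g$ and write $D=\|F_g-F^\star\|_2^2$. The variables $\ell_i(g)-\ell_i^\star$ are i.i.d. and bounded, with mean $2D$. By (2.1), their conditional mean given $(X_i,Y_i)$ has second moment at most $CD$. Changing one draw changes the loss of one batch by at most $C/m_2$. The Efron–Stein inequality and (A.1) thus bound their conditional variance by $C/m_\star$.

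For $0<s\le s_0$, with $s_0$ a small constant, Bernstein's moment bound gives

$$\mathbb E\exp\big\{ns\,(D+\mathsf R^\star-\mathsf R(g))\big\}\le\exp\big\{-nsD+Cns^2(D+1/m_\star)\big\}\le\exp(Cns^2/m_\star).$$

A union bound over $\mathcal N$ yields, for $z>0$,

$$\mathbb P\Big(G>\frac{C\delta_{\mathtt s}}s+\frac{Cs}{m_\star}+\frac z{ns}\Big)\le e^{-z}.$$

Choose $s=\min\{s_0,\sqrt{m_\star\delta_{\mathtt s}}\}$ and integrate the tail. For $\bar{\mathsf R}$ the term $1/m_\star$ is absent, and we choose $s=s_0$. ∎

### A.2 Proof of Proposition A.2

Each of the following operations needs $O(1)$ neurons and layers: copying a value, an absolute value, a minimum, and a ramp $\sigma(qz)-\sigma(qz-1)$ with $0<q\le n^C$. The same is true of choosing between $y,y'\in[-2,2]$ according to a bit $e$, because

$$ey+(1-e)y'=\sigma\big(y+2-4(1-e)\big)+\sigma(y'+2-4e)-2.$$

We separate modules by copying layers and spread large factors over $O(1)$ layers. This keeps all weights at most $n$.

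**(a)** Write $d(z)=\mathrm{dist}(z,\mathbb Z)$. Since $d(az)=d(a\,d(z))$, the map $z\mapsto d(a^jz)$ is the $j$-fold composition of $z\mapsto d(az)$. On $[-1,1]$ the latter has $4a$ linear pieces. Choose $j\lesssim\log n/\log a$ with $a^j\ge12n^\kappa$, and apply the composition to $(qz+q')/a^j$.

**(b)** Let $H$ be a power of two and $T$ a positive integer, of the order of small constant multiples of $N_0$ and $L_0$ respectively. Set $K=H^2T^2\log_2H\asymp n\delta_{\mathtt s}$ and $z=\min(x_1/\pi,1)$. Suppose first that $Kz-j+1\in[1/8,7/8]$ for some $j\in[K]$. Each stage below has width $O(H)$ and depth $O(T)$.

*Address.* Represent $j$ in mixed radix as $(j_1,\dots,j_5)\in[H]^2\times[T]^2\times[\log_2H]$. These digits are obtained from $z$ by successive multiplication and rounding down. Rounding with $J$ possible values is a sum of $J-1$ ramps of slope $8K$, and is exact under our assumption. We evaluate the ramps in parallel for $j_1,j_2,j_5$ and sequentially for $j_3,j_4$.

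*Lookup.* For each $(a,b,c,e)\in[H]^2\times[T]^2$, let $D_{abce}\in\{0,\dots,H-1\}$ be the integer whose binary digits encode the corresponding $\log_2H$ entries of $\theta$. Put

$$w_{abc}=\sum_{e=1}^T2D_{abce}(2H)^{-e}\in[0,1).$$

Then

$$w_{j_1j_2j_3}=\sum_{c=1}^T\sum_{b=1}^H\sigma\Big(\sum_{a=1}^Hw_{abc}\,\sigma(1-|j_1-a|)-|j_2-b|-|j_3-c|\Big).$$

Each value of $c$ takes $O(1)$ layers.

*Extraction.* The leading digit $D$ of such a number $w$ satisfies $2Hw\in[2D,2D+1)$. Hence

$$D=\sum_{a=1}^{H-1}\big\{\sigma(2Hw-2a+1)-\sigma(2Hw-2a)\big\}.$$

Replace $w$ by $2Hw-2D$ and repeat, obtaining digits $D_1,\dots,D_T$. Accumulate $D_{j_4}=\sum_e\sigma(D_e-H|j_4-e|)$. The binary digits of $D_{j_4}$ are linear in the vector $(\sigma(1-|D_{j_4}-a|))_{0\le a<H}$, and the one indexed by $j_5$ is selected in the same way. This gives $\theta_j$.

Finally, clip the result to $[-\bar\chi,\bar\chi]$ and halve it, where $\bar\chi=\min\{1,\sigma(8d(Kz)-1)\}$ is computed by part (a) with $a=H$. If our assumption on $z$ fails, then $\bar\chi=0$. So the output equals $f_{\theta,\pi}$ everywhere. ∎

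### A.3 Proof of Proposition A.3

Let $(L,N)\in\mathcal W$ be spare. Fix an integer $J\ge1$ and put $\lambda=1/J$. Split $[-1,1]$ into $J$ equal intervals, and partition $[0,1]^p$ according to the interval containing $\Delta(4rx_1)$. Each part occupies a fraction $\lambda$ of the cube and of every cell. Let $A$ be a uniformly chosen part and let $\tau\sim\mathcal U[-1,1]$. These are independent of each other and of a null sample $\mathcal Z$.

Define

$$w(u)=\Delta\big(m_1(u+1)/2\big),\qquad v(u)=\Delta\big(nw(u)\big),\qquad W_{b,i,k}=w(U_{b,i,k}).$$

For independent or stratified noise, the $W_{b,i,k}$ are i.i.d. $\mathcal U[-1,1]$. For the grid, they do not depend on $b$ and are i.i.d. uniform over $(i,k)$. In all cases, each observation has $m_\star$ distinct i.i.d. values $W$. Note also that $v$ is a function of $|w|$.

**Step 1: Storing the noise.** Attach to each distinct value $W$ of observation $i$ the sign $\xi=\mathrm{sign}(Y_iW)$. Let $n_j$ be the number of observations in $A\cap C_j$, and $S_j$ the sum of their $n_jm_\star$ signs. Set $\theta_j=\mathrm{sign}(S_j)$, breaking ties with independent fair coins.

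Form $\mathcal Z'$ by replacing each observation with $X_i\in A$, including its noise, by an independent null observation conditioned on $X\in A$. Given $A$, this is again a null sample, so $\mathcal Z'$ is independent of $A$. Apply the rule for $\theta$ from Definition 3.1 to $\mathcal Z'$, and call the result $g$.

Let $\mathcal F$ be generated by $A$, $\tau$, $\mathcal Z'$, the internal randomness of the rules, and all $X_i$, $Y_i$ and $|W_{b,i,k}|$. Given $\mathcal F$, the signs of the observations in $A$ are independent and fair. Thus $\theta$ is uniform and independent of $\mathcal F$. It follows that $(\mathcal Z',\theta,g)$ is independent of $A$, and that (3.1) and (3.2) hold for $g$ on $\mathcal Z'$.

**Step 2: A slightly larger network.** Define

$$s(x,u)=\mathrm{sign}\big\{\phi\big(g(\iota(x),v(u))\big)-\tau\big\},\qquad g^+(x,u)=\begin{cases}g(x,u),&x\notin A,\\ s(x,u)\,w(u),&x\in A.\end{cases}$$

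To implement $g^+$, first compute $w$, $v$ and $\mathbb 1\{x\in A\}$. Choose the input $(x,u)$ or $(\iota(x),v)$ accordingly, and evaluate $g$ *once*. Then compute $s$ and choose the output. We replace each jump by a ramp of width $1/n$. By Proposition A.2(a), with the $a$ that attains $\omega$, the resulting network lies in $\mathcal G(L+L',N+N')$, where

$$L'=\lceil C\log n/\log a\rceil,\qquad N'=\lceil Ca\rceil .$$

This network agrees with $g^+$ unless $\Delta(4rx_1)$ is within $1/n$ of an endpoint of the interval defining $A$, or $\tau$ is within $1/n$ of $\phi(g(\iota(x),v))$. At each sample point these events have probability $O(1/n)$. Therefore

$$\Psi(L+L',N+N')\ge\frac1n\,\mathbb E\sum_{i=1}^n\Big(\frac23-\ell_i(g^+)\Big)-\frac Cn .\tag{A.2}$$

**Step 3: Observations outside $A$.** Here $\mathcal Z$ and $\mathcal Z'$ agree, and $g^+=g$. Given $(\mathcal Z',g)$, each observation of $\mathcal Z'$ lies outside $A$ with probability $1-\lambda$. By (3.1),

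$$\frac1n\,\mathbb E\sum_{i:X_i\notin A}\Big(\frac23-\ell_i(g^+)\Big)\ge(1-\lambda)\Psi(L,N)-c_1\zeta\delta_{\mathtt{mc}}.\tag{A.3}$$

**Step 4: Observations inside $A$.** For two distinct values $W,W'$ of observation $i$, with corresponding signs $\xi,\xi'$ and $s,s'$,

$$|Y_i-sW|=\max(|Y_i|,|W|)-s\xi\min(|Y_i|,|W|),$$

$$|sW-s'W'|=\max(|W|,|W'|)-ss'\xi\xi'\min(|W|,|W'|).$$

Each maximum has mean $2/3$, so the maxima cancel the constant $2/3$ in expectation. The signs $s,s'$ are determined by $(\mathcal F,\theta)$.

Suppose $X_i\in A\cap C_j$. Reversing all signs in this cell, together with its tie-breaking coin, reverses $\theta_j$ and preserves $\xi\xi'$. This symmetry and exchangeability give

$$\mathbb E[\xi\xi'\mid\mathcal F,\theta]=0,\qquad\mathbb E[\xi\mid\mathcal F,\theta]=\frac{\theta_j\bar S_j}{n_j},\qquad\text{where }\bar S_j=\frac{\mathbb E[\,|S_j|\mid n_j]}{m_\star}.$$

For an observation in $A$ that lies in no cell, both conditional expectations vanish. Khintchine's inequality gives $\sqrt{n_j/(3m_\star)}\le\bar S_j\le\sqrt{n_j/m_\star}$.

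Now condition only on $A$, $\mathcal Z'$, $\theta$, $g$ and the index sets $\{i:X_i\in A\cap C_j\}$. Since $\theta$ is independent of $\mathcal F$, an observation in the $j$th set has $X_i$ uniform on $A\cap C_j$. The variables $Y_i$, $|W|$ and $\tau$ keep their original laws and remain independent of each other and of $X_i$.

Averaging over $\tau$ replaces $s$ by $\phi(g(\iota(X_i),v))$. Given $\lfloor n|W|\rfloor$, the variable $v$ is uniform on $[-1,1]$, and $|W|$ is fixed up to $1/n$. Also $\mathbb E\min(|Y_i|,|W|)=1/3$. The conditional mean of $\theta_js\min(|Y_i|,|W|)$ is therefore at least $\Gamma_j/3-2/n$, where

$$\Gamma_j=\frac{\theta_j}{\mathrm{vol}(A\cap C_j)}\int_{A\cap C_j}\mathbb E_U\,\phi\big(g(\iota(x),U)\big)\,dx .$$

Consequently,

$$\frac1n\,\mathbb E\sum_{i:X_i\in A}\Big(\frac23-\ell_i(g^+)\Big)\ge\frac2n\sum_{j=1}^K\mathbb E\Big[\bar S_j\Big(\frac{\Gamma_j}3-\frac2n\Big)\Big].\tag{A.4}$$

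The count $n_j$ is binomial with mean $\bar n=2^{-t}\lambda n/K$. Assume $\bar n\ge1$, which is checked in Step 5. Hölder's inequality gives

$$\mathbb E\sqrt{n_j}\ge\bar n^{3/2}(\mathbb En_j^2)^{-1/2}\ge\sqrt{\bar n/2}.$$

Thus $\mathbb E\bar S_j\ge\sqrt{\bar n/(6m_\star)}$ and $\mathbb E\bar S_j^2\le\bar n/m_\star$. By Jensen's inequality, the independence of $A$ from $(\theta,g)$, and (3.2),

$$\frac1K\sum_j\mathbb E(\Gamma_j-1/4)^2\le2^tc_1 .$$

Cauchy–Schwarz now bounds the right side of (A.4) from below by

$$\frac{2K}n\sqrt{\frac{\bar n}{m_\star}}\Big(\frac1{12\sqrt6}-\frac{\sqrt{2^tc_1}}3-\frac2n\Big)\ge c_2\sqrt{\lambda\zeta}\,\delta_{\mathtt{mc}}.\tag{A.5}$$

The last inequality holds for all sufficiently small $c_1$, with $c_2>0$ not depending on $c_1$.

**Step 5: Counting.** Since $\delta_{\mathtt s}\le\delta_{\mathtt{mc}}$, Proposition A.1 gives $\Psi\le C_1\delta_{\mathtt{mc}}$ for depths up to $3L_0$ and widths up to $3N_0$. Also $C/n\le\delta_{\mathtt s}\le c_1\zeta\delta_{\mathtt{mc}}$. Combining (A.2)–(A.5),

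$$\Psi(L+L',N+N')-\Psi(L,N)\ge\big(c_2\sqrt{\lambda\zeta}-C_1\lambda-2c_1\zeta\big)\delta_{\mathtt{mc}} .$$

Choose $J=\lceil4C_1^2/(c_2^2\zeta)\rceil$, so that $\lambda\asymp\zeta$. For small $c_1$, the right side is at least $c\zeta\delta_{\mathtt{mc}}$. Our hypotheses imply $\delta_{\mathtt s}\le c_1^2$, so $\bar n\asymp1/\delta_{\mathtt s}$ is indeed at least one.

We may assume $L'\le L_0$ and $N'\le N_0$, since otherwise the claimed fraction exceeds one. Sum the increments $\Psi(L+L',N+N')-\Psi(L,N)$ over all of $\mathcal W$. Every increment is nonnegative, and each spare architecture contributes at least $c\zeta\delta_{\mathtt{mc}}$.

The terms common to $\mathcal W$ and its translate cancel. Since $\Psi\ge0$, the sum is at most $(L'N_0+N'L_0)C_1\delta_{\mathtt{mc}}$. The fraction of spare architectures is therefore at most $C(L'/L_0+N'/N_0)/\zeta\lesssim\omega/\zeta$. ∎

## B Proof of Theorem 4.2

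We use three standard results.

1. Consider at most $e^M$ averages, $M\ge1$, each of $n$ i.i.d. centered variables that are bounded by $C$ and have variance at most $v$. Bernstein's inequality gives
$$\mathbb E\max|\text{average}|\lesssim\sqrt{vM/n}+M/n.\tag{B.1}$$
2. Suppose membership in a class of sets with $P$ real parameters is a Boolean formula in $q$ polynomial inequalities of degree at most $d$. Then the VC dimension is at most $2P\log_2(8edq)$ (Goldberg and Jerrum, 1995).
3. A class of $[0,1]$-valued functions with pseudo-dimension $d$ has $\epsilon$-packing number at most $e(d+1)(2e/\epsilon)^d$ in $L_1$ of any probability measure (Haussler, 1995).

Let $\Lambda=B^{L+1}N^L$ and $h^2=c_3\delta_{\mathtt{mc}}$, with $c_3$ small. Take $X_2=hZ/\Lambda$, where $Z$ and the other coordinates are independent and uniform on $[0,1]$. Set $f(x)=\Lambda x_2$.

The model is well specified. Let every first-layer neuron be $\sigma(Bx_2+B(u+1)/\Lambda)$, let all later weights equal $B$, and let the only later bias be $-1$ at the output. This network computes $f(x)+u$ on the support of $X$.

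**Step 1: The minimizer overfits.** Take $K$ from Proposition A.2(b), with cells defined by the first coordinate. Define $\theta$ as in Appendix A.3, with $A$ the whole space and $\varepsilon_i$ in place of $Y_i$. Let $s(x)=-1$ if $f_{\theta,1}(x)<0$, and $s(x)=1$ otherwise. By Proposition A.2, the generator $s(x)w(u)$ agrees with a member of $\mathcal G(L,N)$ at each sample point except with probability $O(1/n)$.

Step 4 of Appendix A.3 applies with $\lambda=1$ and $\Gamma_j=1$. It shows that this generator has expected loss at most $2/3-c\delta_{\mathtt{mc}}$ against the responses $\varepsilon_i$.

Reversing all $\varepsilon_i$ and $W$ preserves $\theta$. Hence $D=\varepsilon_i-s(X_i)W$ is symmetric given the covariates, and

$$\mathbb E\big(|hZ_i+D|-|D|\big)=\mathbb E(hZ_i-|D|)_+\le h\,\mathbb P\big(\big||\varepsilon_i|-|W|\big|\le h\big)\le2h^2 .$$

Passing to the responses $Y_i$ thus costs at most $4h^2$. Since $\mathbb E\mathsf R^\star=2/3$, for small $c_3$ we obtain

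$$\mathbb E[\mathsf R^\star-\mathsf R(\hat g)]\ge c_4\delta_{\mathtt{mc}}.\tag{B.2}$$

**Step 2: Accurate networks have few inactive neurons.** Fix a small constant $\epsilon\in(0,1/2)$. By Condition 2.1 we may assume $L\ge1/\epsilon$. Write $\bar g(x)=\mathbb E_Ug(x,U)$, and call $g$ *accurate* if

$$\|\bar g-f\|_2\le\tfrac13\epsilon^3h\min\{1,L/N\}.$$

Let $I_g(x,u)$ count the hidden neurons with nonpositive preactivation, and let $I_l$ be the count in layer $l$. Summing over active paths gives, almost everywhere,

$$|\partial g/\partial x_2|\le B^{L+1}\prod_{l=1}^L(N-I_l)\le\Lambda e^{-I_g/N}.$$

In the variable $z=\Lambda x_2/h$, this says that $\partial_z(f-g)\ge h(1-e^{-I_g/N})$. Integrating by parts against $6z(1-z)$ yields

$$h\,\mathbb E\big[6Z(1-Z)(1-e^{-I_g/N})\big]\le\mathbb E\big[(12Z-6)(f-\bar g)(X)\big]\le\sqrt{12}\,\|\bar g-f\|_2 .$$

On $[\epsilon,1-\epsilon]$ we have $6z(1-z)\ge3\epsilon$. Also $1-e^{-\epsilon L/N}\ge\frac\epsilon2\min\{1,L/N\}$. Every accurate $g$ therefore satisfies

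$$\mathbb P\big(I_g(X,U)>\epsilon L\big)\le3\epsilon.\tag{B.3}$$

**Step 3: Accurate networks overfit little.** There are at most $(NL+1)^{\epsilon L}$ activation patterns with at most $\epsilon L$ inactive neurons. Verifying one pattern and comparing the output with a threshold takes $NL+O(1)$ polynomial inequalities of degree at most $L+2$. The network has $O(N^2L)$ parameters. By the second standard result, the functions $g\,\mathbb 1\{I_g\le\epsilon L\}$ have pseudo-dimension at most $C\epsilon n\delta_{\mathtt s}$.

By the third result and (B.3), there is a set $\mathcal C$ of accurate networks with

$$\log|\mathcal C|\le C\epsilon\log(1/\epsilon)\,n\delta_{\mathtt s},$$

such that each accurate $g$ has some $g'\in\mathcal C$ with $\mathbb E(g-g')^2(X,U)\le C\epsilon$.

Put $\mathsf E=\mathsf R-\bar{\mathsf R}$. By Efron–Stein and (A.1), the summands of $\mathsf E(g')$ have variance at most $C/m_\star$. Those of $\mathsf E(g)-\mathsf E(g')$ have variance at most $C\,\mathbb E(g-g')^2/m_\star$.

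Move $g$ to its nearest point in the net $\mathcal N$, at a cost of $O(1/n)$. Apply (B.1) to $\mathcal C$, and again to the pairs in $\mathcal N\times\mathcal C$ at squared distance at most $C\epsilon$. This gives

$$\mathbb E\sup_{g\text{ accurate}}|\mathsf E(g)|\le C\sqrt{\epsilon\log(1/\epsilon)}\,\delta_{\mathtt{mc}}+C\delta_{\mathtt s},$$

where $C$ does not depend on $\epsilon$.

Let $q$ be the probability that $\hat g$ is not accurate. Split (B.2) according to this event. Both parts of Proposition A.1, with Cauchy–Schwarz, give

$$c_4\delta_{\mathtt{mc}}\le C\delta_{\mathtt s}+C\sqrt{\epsilon\log(1/\epsilon)}\,\delta_{\mathtt{mc}}+C\sqrt q\,\delta_{\mathtt{mc}} .$$

For $\epsilon$ and $\delta_{\mathtt s}/\delta_{\mathtt{mc}}$ sufficiently small, this forces $q\ge c$. ∎

## C Proof of Theorem 4.3

Choose $h$ with $1/h$ an integer and $h^2\asymp n^{-2\gamma/(2\gamma+1)+\eta}$. In Definition 3.1, take $r=\lfloor h^{-1/\beta}\rfloor$, $\pi=1$ and $\phi(y)=\Delta(y/h-1/4)$. Then

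$$K\asymp h^{-1/\gamma},\qquad\zeta=n^{-\frac\eta{2\gamma}+o(1)},\qquad\delta_{\mathtt{mc}}\ge n^{-\frac\gamma{2\gamma+1}-\frac\rho2+o(1)},\qquad\omega\le n^{-\nu+o(1)},$$

where the last bound uses $a=2$. The restrictions on $\eta$ give

$$\delta_{\mathtt s}+\delta_{\mathtt{opt}}=o(h^2),\qquad h^2=o(\zeta\delta_{\mathtt{mc}}),\qquad\omega=o(\zeta).\tag{C.1}$$

By Proposition A.3, only a fraction $o(1)$ of $\mathcal W$ is spare. It remains to show that $(L,N)$ is spare whenever some $\delta_{\mathtt{opt}}$-minimizer satisfies

$$\sup_{\mathcal M}\mathbb E\|F_{\hat g}-F^\star\|_2^2\le c_1h^2/64.\tag{C.2}$$

**Step 1: The models.** Fix a smooth function supported in $(0,1)^t$ that equals one on $[1/4,3/4]^t$. Let $\varphi_j$ be its rescaling to the $j$th cube. Define

$$f_\theta=\frac h4\sum_j(1-\theta_j)\varphi_j,\qquad Q_\theta(x,u)=u+\frac h8\,\Delta\Big(\frac{u-f_\theta(x)}h\Big).$$

Since $hr^\beta\le1$, the function $f_\theta$ is $\beta$-Hölder with a fixed constant. The map $z\mapsto\frac h8\Delta(z/h)$ is $\frac12$-Lipschitz. The slope of $Q_\theta$ in $u$ is $1/2$ or $3/2$.

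Thus $Y=Q_\theta(X,U)$ has conditional density in $[1/3,1]$ on its support. Its quantile function $Q_\theta(x,2\alpha-1)$ is built in four rounds: $f_\theta$, a difference, the Lipschitz map, and a sum. So this law, with CDF $F_\theta$, belongs to $\mathcal M$. The null law, with CDF $F_0$, does too. Moreover, $|Q_\theta-u|\le h/8$ implies $\|F_\theta-F_0\|_2\le h$.

Given a null sample, replace each $Y_i$ by $Q_\theta(X_i,Y_i)$. Let $\mathsf R^\theta$ and $g_\theta$ be the resulting loss and estimator. Let $g_0$ be the estimator computed from the null sample itself.

**Step 2: Verification of (3.2).** If $V$ is uniform modulo one, then $V+\Delta(V)/8$ modulo one has density $\frac23+\frac43\mathbb 1_{[5/8,7/8]}$. Hence, when $f_\theta(x)=0$,

$$\mathbb E_U\,\phi(Q_\theta(x,U))=\frac43\int_{-1/8}^{1/8}(1-4|z|)\,dz=\frac14 .$$

When $f_\theta(x)=h/2$, the density is shifted by half a period and the value is $-1/4$. On $C_j$ the value is therefore $\theta_j/4$.

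Since $\phi$ is $4/h$-Lipschitz, integration by parts and Cauchy–Schwarz on $[-2,2]$ give, for $x\in C_j$,

$$\Big(\mathbb E_U\,\phi(g_\theta(x,U))-\frac{\theta_j}4\Big)^2\le\frac{64}{h^2}\int(F_{g_\theta}-F_\theta)^2(x,y)\,dy .$$

Together with (C.2), this proves (3.2).

**Step 3: Verification of (3.1).** The difference $\mathsf D(g)=\mathsf R^\theta(g)-\mathsf R^0(g)$ is an average of i.i.d. terms bounded by $h/4$. By (2.2), its mean for fixed $g$ is

$$\bar{\mathsf D}(g)=2\|F_g-F_\theta\|_2^2-2\|F_g-F_0\|_2^2+\text{const}.$$

Applying (B.1) to the net $\mathcal N$ gives

$$\mathbb E\sup_g|\mathsf D(g)-\bar{\mathsf D}(g)|\lesssim h\sqrt{\delta_{\mathtt s}}+\delta_{\mathtt s}\lesssim h^2 .$$

The near-optimality of $g_\theta$ and $g_0$ yields

$$\begin{aligned}\mathsf R^0(g_\theta)-\inf\mathsf R^0&\le2\delta_{\mathtt{opt}}+\mathsf D(g_0)-\mathsf D(g_\theta)\\&\le2\delta_{\mathtt{opt}}+2\sup_g|\mathsf D(g)-\bar{\mathsf D}(g)|+2\|F_{g_0}-F_\theta\|_2^2+2\|F_{g_\theta}-F_0\|_2^2 .\end{aligned}$$

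By (C.2) and $\|F_\theta-F_0\|_2\le h$, the right side has mean $O(h^2)$. By (C.1), this is at most $c_1\zeta\delta_{\mathtt{mc}}$ for large $n$, which proves (3.1).

So (C.2) makes $(L,N)$ spare, and it must fail outside a fraction $o(1)$ of $\mathcal W$. ∎
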